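# Near-Optimal Matching of the Whole Joint Law by a Slightly Wrong Time Series Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia and Tong (2011) proposed that a wrong time series model be fitted so as to reproduce the joint distribution of the data. They implemented the proposal by matching a few features, and left open which features and weights serve the aim. We measure success by the quadratic Ornstein distance, which controls the joint distributions of all lengths at once.

Our main result is that finitely many features, suitably weighted, do almost as well as an oracle that knows the true process. Consider a regularly identified model that is either a smooth Gaussian family or a smooth, uniformly stable nonlinear autoregression. For every $\delta>0$, a moment estimator attains $1+\delta$ times the least distance available in the model, plus a sampling error. This holds for every stationary process sufficiently close to the model. The sampling error is of order $T^{-1/2}$ when the strong mixing coefficients are summable. A corresponding result holds near almost every parameter value of any ergodic model that is bi-Lipschitz in this distance.

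Neither the closeness condition nor the words "almost every" can be removed, whatever the estimator. For misspecification of arbitrary size we prove consistency for ergodic data, without a rate, and show that the best factor for zero-mean Gaussian models is $(2+\sqrt2)^{1/2}$. For a slightly wrong Gaussian AR(1) model we find the optimal catch-all weights, which are harmonic apart from the last.

## 1. Introduction

A fitted time series model is often left to run on its own, and is then judged by whether its output resembles the data. Likelihood addresses a different question, namely how well each observation is predicted from its past. When the model is wrong, the two questions can have very different answers. Two examples show the need for another method and the obstacle to finding one.

### 1.1 Two Examples

1\. *A persistent series with measurement errors.* Take a Gaussian AR(1) series with unit variance and coefficient $0.99$, and add independent errors with standard deviation $0.1$. The AR(1) family contains an excellent imitation of the result. Yet the one-step fit converges to the coefficient $0.980$. Its autocorrelation at lag 100 is $0.14$, against $0.36$ in the data.

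2\. *Structure that a sample cannot reveal.* Fix $T$ and $0<\eta<1$. By Lyapunov's theorem, the range of an atomless vector measure is convex. Hence there is a set $E\subset[0,\pi]$ of relative measure $\eta$ over which $\cos k\omega$ integrates to zero for $1\le k<T$. Consider the zero-mean Gaussian series with unit variance and spectrum spread evenly over $E$. Any $T$ consecutive values are independent $N(0,1)$ variables, although the process is far from white noise when $\eta$ is small.

The second example shows that the distance between the true joint law and a model cannot be estimated at any uniform rate. We shall see that it can nevertheless be nearly minimized at the parametric rate, provided that its minimum is small.

### 1.2 Objectives and Earlier Work

Xia and Tong (2011) took the matching of the joint law as their primary aim. For tractability they replaced it by weaker requirements on multi-step predictions or autocovariances. Among their open problems were the choice of the weaker requirement and the choice of weights. Our objective is to determine when a finite list of features achieves the original aim, and how the list should be weighted.

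The distance that we use is the extension of Ornstein's $\bar d$ due to Gray, Neuhoff and Shields (1975). Watson (1993) used a second-order version to assess calibrated economic models. Ornstein and Weiss (1990) estimated Bernoulli processes in $\bar d$, and O'Connor, McGoff and Nobel (2021) estimated such distances between finite-valued processes from growing blocks. McGoff and Nobel (2020) proved that trajectory fitting of deterministic models converges to the best model in a distance of this type, without a rate.

Closest in purpose is Forneron and Qu (2024), who fit misspecified dynamic models by sequential optimal transport. For linear processes they obtain a root-$T$ estimator. It minimizes a distance between impulse responses, which is the cost of one particular coupling rather than the least cost over all couplings.

Closest in method is Schennach and Starck (2025). For independent data, they weight moment conditions by the inverse Gram matrix of their gradients, and we use the time series form of those weights. Their target is defined by a fixed set of moment conditions. What is new here, to our knowledge, is that such an estimator is nearly optimal for the entire law of the process, against all nearby stationary truths.

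Formal statements and all remaining proofs are in the Appendix.

## 2. The Distance and the Estimator

Let $P$ be the law of the observable series and $\{Q_\theta:\theta\in\Theta\}$ the postulated model. All laws are strictly stationary with finite second moments. We write $\|Z\|=(EZ^2)^{1/2}$ for a random variable and $\|x\|_m=(m^{-1}\sum x_i^2)^{1/2}$ for $x\in\mathbb R^m$.

### 2.1 Matching Joint Laws

A *joining* of $P$ and $Q$ is a jointly stationary pair $(Y,X)$ with these marginal laws. Put

$$\rho(P,Q)=\min_{\text{joinings}}\|Y_0-X_0\|,\qquad \rho^*(P)=\inf_\theta\rho(P,Q_\theta).$$

Thus $\rho$ is the smallest root mean square adjustment that turns one process into the other. The number $\rho^*(P)$ says how wrong the model is. It is at most $0.1$ in the first example.

A *feature* is a function $\psi$ of $m$ consecutive values, and $P\psi$ is its mean under $P$. If $\psi$ is 1-Lipschitz for $\|\cdot\|_m$, then $|P\psi-Q\psi|\le\rho(P,Q)$, however large $m$ is. The spectral measures also satisfy

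$$|F_P(B)^{1/2}-F_Q(B)^{1/2}|\le\rho(P,Q)$$

for every set $B$ of frequencies. So $\rho$ controls the power in narrow cyclical peaks and near the origin.

Let $G_b$ be the zero-mean Gaussian law with spectral density $b^2$ relative to $d\omega/\pi$ on $[0,\pi]$, where $b\ge0$. Gray, Neuhoff and Shields (1975) showed that

$$\rho(G_b,G_{b'})=\|b-b'\|,\tag{2.1}$$

the norm being that of $L^2(d\omega/\pi)$.

### 2.2 Weighting Features by Sensitivity

List, in any order, the features $\cos(u^\top x)$ and $\sin(u^\top x)$ with $u\in\mathbb Q^m$ and $m\ge1$. Let $\Psi$ be the vector of the first $K$, viewed as functions of a common window length $m$. The *sensitivity* of a feature to the value at time $t$ is

$$D_t\psi(x)=\sum_{i=1}^m\partial_i\psi(x_{t-i+1},\ldots,x_{t-i+m}),\qquad D\psi=D_0\psi .$$

Define

$$\mu(P)=P\Psi,\qquad \Gamma(P)=E_P\{D\Psi\,D\Psi^\top\},$$

and write $\mu(\theta),\Gamma(\theta)$ when $P=Q_\theta$. Let $\hat\mu$ and $\hat\Gamma$ be the corresponding time averages from $y_1,\ldots,y_T$, where $T\ge2m$. With $|z|_\Gamma^2=z^\top(\Gamma+K^{-1}I)^{-1}z$, the estimator is

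$$\hat\theta\in\arg\min_{\theta\in\Theta}|\hat\mu-\mu(\theta)|_{\hat\Gamma}.\tag{2.2}$$

No likelihood and no transport problem has to be evaluated. The sampling error will enter only through

$$\xi=|\hat\mu-\mu(P)|+\|\hat\Gamma-\Gamma(P)\|_{\rm op}.$$

This involves finitely many averages of bounded variables. Hence $\xi\to0$ almost surely for ergodic $P$, and $E\xi=O(T^{-1/2})$ if the strong mixing coefficients of $P$ are summable.

## 3. Slightly Wrong Models

Assume that $\Theta$ is compact and convex, that each $Q_\theta$ is ergodic, and that $\rho(Q_\theta,Q_{\theta'})$ is bounded above and below by positive multiples of $|\theta-\theta'|$.

The upper bound holds if the model can be simulated from common random numbers with $\|X_0^\theta-X_0^{\theta'}\|\le L|\theta-\theta'|$. The lower bound expresses regular identification. It holds if the means of finitely many Lipschitz features form an injective, continuously differentiable map of full rank.

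### 3.1 General Models

For almost every $\theta_0$, every $\delta>0$ and every sufficiently large $K$, there are constants $r>0$ and $C$ such that

$$\rho(P,Q_{\hat\theta})\le\rho^*(P)+\delta\,\rho(P,Q_{\theta_0})+C\xi
\quad\text{whenever }\rho(P,Q_{\theta_0})\le r.\tag{3.1}$$

This is Theorem A. The model may have hidden states, measurement errors or corners in its skeleton, and it need not have densities. The departure of $P$ from the model may be nonlinear, periodic or long-range dependent.

### 3.2 Smooth Models

There are no exceptional parameters in two broad classes. The first consists of smooth Gaussian families with almost everywhere positive spectra, including ARMA and fractionally integrated models. The second consists of smooth, uniformly stable nonlinear autoregressions, with any fixed innovation law of finite variance. For these, and for sufficiently large $K$,

$$\rho(P,Q_{\hat\theta})\le(1+\delta)\rho^*(P)+C\xi
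\quad\text{whenever }\rho^*(P)\le r.\tag{3.2}$$

This is Theorem B. No member of the model is closer to $P$ than $\rho^*(P)$, so the leading constant is optimal up to $\delta$.

### 3.3 Why Finitely Many Features Suffice

Write the true series as a model series plus a small displacement. To first order, the feature means record the projection of that displacement on the span of the sensitivities. The remainder is invisible to them, and may account for nearly all of the distance.

The essential fact is that the *optimal* displacement between two neighboring members of the model lies almost entirely in that span. Changing $\theta$ therefore leaves the invisible remainder almost unchanged. By Pythagoras' theorem, minimizing the visible part nearly minimizes the whole.

In finite dimensions, this geometry underlies the tangent spaces of Ambrosio, Gigli and Savaré (2005) and the Wasserstein score of Li and Zhao (2023). We establish what is needed directly for stationary processes.

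## 4. Grossly Wrong Models

### 4.1 Two Restrictions That Cannot Be Removed

Let $P'$ be the law in the second example of Section 1.1, scaled to have variance $c^2$. For $\theta\ge0$, let $Q_\theta$ be Gaussian white noise with variance $\theta^2$. The sample and $\xi$ have the same joint law under $P'$ as under $Q_c$, so $\xi=O_p(T^{-1/2})$ under both. By (2.1),

$$\rho^2(P',Q_\theta)=c^2+\theta^2-2c\theta\eta^{1/2}.$$

We let $T\to\infty$ and $\eta\to0$.

First take $\Theta=[1/2,2]$ and $c=1$. Any estimator satisfying the inequality in (3.2) at $P=Q_1$ tends to 1. Under $P'$ its distance then tends to $\sqrt2$, while $\rho^*(P')\to\sqrt5/2$. So no estimator satisfies that inequality for all $P$ when $1+\delta<(8/5)^{1/2}$.

Next take $\Theta=[-1,1]$, and for $\theta<0$ let $Q_\theta$ be the constant series $\theta$. The assumptions at the start of Section 3 hold. Suppose that some estimator satisfies (3.1) at $\theta_0=0$, and put $c=\min(r,1)$. Taking $P=Q_c$ gives $\rho(Q_c,Q_{\hat\theta})\le\delta c+C\xi$. Taking $P=P'$ gives $\rho(P',Q_{\hat\theta})\le(1+\delta)c+C\xi$. Together these force $\sqrt2\le1+2\delta$. So exceptional parameters do occur in Section 3.1.

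### 4.2 Consistency Without a Rate

These counterexamples change the truth with $T$. For a fixed truth, the best match can still be found in the limit. Under the assumptions at the start of Section 3, one estimator $\tilde\theta$ satisfies

$$\rho(P,Q_{\tilde\theta})\to\rho^*(P)$$

in probability for every ergodic $P$; see Theorem C. This is a counterpart, for stochastic models, of the result of McGoff and Nobel (2020).

### 4.3 A Replacement for Whittle's Criterion

For a Gaussian model $Q_\theta=G_{b_\theta}$, the price of gross misspecification can be found exactly. Divide $[0,\pi]$ into bands. Let $\bar b_\theta$ be the bandwise average of $b_\theta$, and put $\beta=\sup_\theta\|b_\theta-\bar b_\theta\|$.

Write $Ey_0y_k=\int_{[0,\pi]}\cos k\omega\,dF$. Let $a\ge0$ be the step function with $a^2=\pi F(B)/|B|$ on each band $B$. Let $\hat a\ge0$ be any estimate that is constant on the bands, such as the square root of the averaged periodogram. Choose $\check\theta$ to minimize

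$$\int_0^\pi\ell(\hat a,\bar b_\theta)\,d\omega,\qquad
\ell(a,b)=\max\{(a-b)^2,\ b^2-\sqrt2\,a^2\}.\tag{4.1}$$

Then, for every stationary $P$, Gaussian or not,

$$\rho(P,Q_{\check\theta})\le\alpha\rho^*(P)+(1+\alpha)(\beta+\|\hat a-a\|),
\qquad\alpha=(2+\sqrt2)^{1/2}\approx1.848.\tag{4.2}$$

No estimator achieves a smaller factor for all Gaussian models. Theorem D gives the details.

## 5. Weights for the Catch-All Method

Consider the zero-mean Gaussian AR(1) model with variance $s^2$ and coefficient $\phi$. At the population level, match the variance and choose the coefficient by the catch-all criterion

$$\sum_{k=1}^m w_kE(y_{t+k}-\phi^ky_t)^2,\qquad w_1>0,\quad w_k\ge0.$$

Call the result $\theta(P)$. Its *local factor* $\kappa$ is the upper limit of $\rho(P,Q_{\theta(P)})/\rho^*(P)$ as $P$ approaches $Q_{(s,\phi)}$ in $\rho$ from outside the model. Theorem E shows that

$$\kappa^2=\frac{EA_J^2}{(EA_J)^2},\qquad
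A_j=\sum_{k=j}^m kw_k\phi^{2(k-j)},\qquad
\Pr(J=j)=(1-\phi^2)\phi^{2(j-1)},\tag{5.1}$$

where $j\ge1$ and $A_j=0$ for $j>m$. We draw three conclusions.

(1) One-step fitting has $\kappa=(1-\phi^2)^{-1/2}$, which is unbounded as persistence grows.

(2) By the Cauchy–Schwarz inequality, the best factor at horizon $m$ is $(1-\phi^{2m})^{-1/2}$. It is attained by making $A_1,\ldots,A_m$ equal, that is, by

$$w_k=\frac1k\quad(k<m),\qquad w_m=\frac1{m(1-\phi^2)}.$$

At $\phi=0.95$, this reduces the factor from $3.20$ at $m=1$ to $1.02$ at $m=30$.

(3) Xia and Tong suggested weighting by the absolute autocorrelations, here $w_k=|\phi|^k$. Let $m\to\infty$ and then $|\phi|\to1$. After rescaling, $A_J$ tends to $e^{-V}(V+1/3)$, with $V$ exponential of mean $1/2$, and $\kappa^2\to261/256$. In this limit their suggestion is within one percent of optimal.

## 6. Concluding Remarks and Open Problems

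For the models of Section 3 and small misspecification, matching finitely many features loses almost nothing against matching the whole joint law. The weights that achieve this come from the sensitivities of the features. Weights based on their variances would be more efficient if the model were exactly true.

The proofs of Theorems A and B give no explicit values for $K$, $r$ or $C$, and we have not studied numerical performance. Quantitative bounds and a data-driven choice of $K$ are the main practical questions. We have also not verified the bi-Lipschitz condition for discontinuous threshold models or chaotic skeletons. Finally, the analogue of the constant $\alpha$ for non-Gaussian models remains to be found.

## Appendix: Statements and Proofs

Write $\rho(\theta,\theta')=\rho(Q_\theta,Q_{\theta'})$. We use the following conditions.

**(C1)** $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior, and each $Q_\theta$ is ergodic.

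**(C2)** $L^{-1}|\theta-\theta'|\le\rho(\theta,\theta')\le L|\theta-\theta'|$ for some $L\ge1$.

**(C3)** $Q_\theta=G_{b_\theta}$, where $b_\theta>0$ almost everywhere and $\theta\mapsto b_\theta$ is continuously differentiable into $L^2$.

**(C4)** $Q_\theta$ is the law of the stationary solution of

$$x_t=g_\theta(x_{t-1},\ldots,x_{t-p})+\sigma_\theta\varepsilon_t .$$

The $\varepsilon_t$ are i.i.d., with a fixed law of finite variance. The functions $g_\theta(x)$ and $\sigma_\theta>0$ are continuously differentiable in $(\theta,x)$, and $|\partial_\theta g_\theta(x)|\le C(1+|x|)$. The companion matrices $M_\theta(x)$ with first row $\nabla_xg_\theta(x)^\top$ satisfy

$$\|M_\theta(z_1)\cdots M_\theta(z_n)\|_{\rm op}\le C\lambda^n$$

for some $\lambda<1$ and all $\theta,n,z_1,\ldots,z_n$.

We need three standard facts about joinings. Optimal joinings exist. Two joinings with a common marginal can be glued into one jointly stationary process, by conditional independence. Almost every ergodic component of a joining of two ergodic laws is again a joining of them.

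Let $\mathcal S$ be the class of continuously differentiable features, of any window length, whose gradients grow at most linearly. A *trigonometric feature* is a finite linear combination of those listed in Section 2.2.

**Lemma 1.**

*(i) If $\psi$ has bounded second derivatives, then for every joining $(Y,X)$ of $P$ and $Q$,*

$$|P\psi-Q\psi-E\{D\psi(X)(Y_0-X_0)\}|\le C_\psi\|Y_0-X_0\|^2.$$

*(ii) For stationary $X$ and $\psi\in\mathcal S$, the variable $D\psi(X)$ is an $L^2$ limit of sensitivities of trigonometric features.*

*(iii) There are features $f_1,f_2,\ldots$, each with bounded second derivatives and 1-Lipschitz for its own norm $\|\cdot\|_m$, such that $\rho(P,Q)=\sup_j|Pf_j-Qf_j|$ for all ergodic $P,Q$. They satisfy $\|Df_j(X)\|\le1$ for every stationary $X$.*

**Proof.** Part (i) follows from Taylor's formula, on shifting the $i$th linear term by $i$ steps. Stationarity also gives

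$$\|D\psi(X)\|^2\le m\,E|\nabla\psi(X_1,\ldots,X_m)|^2.\tag{A.1}$$

For (ii), multiply $\psi$ by a smooth cutoff that equals one for $|x|\le R$, vanishes for $|x|\ge2R$, and has gradient $O(1/R)$. Extend the product with period $2\pi N$ in each coordinate, where $N>R$ is an integer. The new gradient equals $\nabla\psi$ for $|x|<R$ and is bounded by $C(1+|x|)$ uniformly in $R\ge1$. It therefore tends to $\nabla\psi$ in mean square. The Fejér means of the periodic function have rational frequencies and converge to it in $C^1$. Now apply (A.1).

For (iii), let $\rho_m$ be the least value of $E\|Y-X\|_m$ over couplings of $m$ consecutive values. Then $\rho_m\le\rho$. By Kantorovich–Rubinstein duality, $\rho_m$ is the supremum of $|Pf-Qf|$ over 1-Lipschitz $f$. Those vanishing at the origin are dominated by $\|x\|_m$ and form a separable set under locally uniform convergence. Mollifying a countable dense subset, at a sequence of scales tending to zero, gives a countable family with bounded second derivatives and the same supremum. The bound on $Df_j$ follows from (A.1). It remains to show that $\sup_m\rho_m\ge\rho$.

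View an optimal coupling for $\rho_m$ from a uniformly chosen time, padding with zeros. As $m\to\infty$ these laws are tight, and any weak limit is a joining. For $z\in\mathbb R^m$, the Cauchy–Schwarz inequality gives

$$\frac1{m-k+1}\sum_{t=0}^{m-k}\|(z_{t+1},\ldots,z_{t+k})\|_k
\le\Big(\frac m{m-k+1}\Big)^{1/2}\|z\|_m.\tag{A.2}$$

Hence the limiting joining has $E\|Y-X\|_k\le\sup_m\rho_m$ for each $k$. By the ergodic theorem, $\|Y-X\|_k$ tends to the root mean square difference in the ergodic component. That component is a joining of $P$ and $Q$, so the limit is at least $\rho$. Fatou's lemma completes the proof. ∎

The next lemma reduces the oracle inequality to a property of the model alone.

**Lemma 2.** *Assume (C1) and (C2), and let $\Theta_0\subset\Theta$ be compact. Suppose that for each $\eta>0$ there is $s>0$ such that, for all sufficiently large $K$,*

$$|\mu(\theta)-\mu(\theta_0)|_{\Gamma(\theta_0)}\ge(1-\eta)\rho(\theta,\theta_0)
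\quad(\theta_0\in\Theta_0,\ \theta\in\Theta,\ |\theta-\theta_0|\le s).\tag{A.3}$$

*Then for each $\delta>0$ and all sufficiently large $K$, there are $r>0$ and $C$ such that (3.1) holds for all $\theta_0\in\Theta_0$ and all data.*

**Proof.** Choose $\eta\le1/16$ with $40\sqrt\eta\le\delta$. Characteristic functions separate distinct laws. By compactness, for large $K$ the map $\mu$ therefore separates all pairs in $\Theta_0\times\Theta$ at distance at least $s$. Fix such a $K$ for which (A.3) also holds. Then, for some $c>0$,

$$|\mu(\theta)-\mu(\theta_0)|\ge c\,\rho(\theta,\theta_0)\qquad(\theta_0\in\Theta_0,\ \theta\in\Theta).\tag{A.4}$$

Below, the constants in $O(\cdot)$ depend only on $K$ and the model.

*Step 1: localization.* Put $\Delta=\rho(P,Q_{\theta_0})$ and $\zeta=\Delta+\xi$. Suppose first that $\Delta,\xi\le r$, where $r$ will be taken small.

Both $\mu(\cdot)$ and $\Gamma(\cdot)$ are means of Lipschitz features. Hence $\hat\mu-\mu(\theta_0)$ and $\hat\Gamma-\Gamma(\theta_0)$ are $O(\zeta)$. The ridge term and the boundedness of $D\Psi$ make $|\cdot|_{\hat\Gamma}$ uniformly equivalent to the Euclidean norm, and give

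$$|z|_{\hat\Gamma}=\{1+O(\zeta)\}|z|_{\Gamma(\theta_0)}.\tag{A.5}$$

Comparing $\hat\theta$ with $\theta_0$ in (2.2), and using (A.4), we obtain $\rho(\hat\theta,\theta_0)=O(\zeta)$.

*Step 2: a common probability space.* Hold the data fixed, so that $\hat\theta$ is nonrandom. Let $\theta^*$ attain $\rho^*(P)$. Construct jointly stationary series $Y,X^*,X,\hat X$ with laws $P,Q_{\theta^*},Q_{\theta_0},Q_{\hat\theta}$, each consecutive pair being an optimal joining. Put

$$e=Y_0-X_0,\qquad v^*=X_0^*-X_0,\qquad\hat v=\hat X_0-X_0 .$$

Then

$$\|e-v^*\|=\rho^*(P)\le\Delta,\qquad\|v^*\|\le2\Delta,\qquad\|e\|\le3\Delta,\qquad
\rho(P,Q_{\hat\theta})\le\|e-\hat v\|.$$

For a square integrable variable $z$, define its visible and hidden parts by

$$\mathsf V(z)=|E\{D\Psi(X)z\}|_{\Gamma(\theta_0)},\qquad
\mathsf H(z)^2=\min_{c\in\mathbb R^K}\{\|z-c^\top D\Psi(X)\|^2+|c|^2/K\}.$$

Solving the minimization shows that

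$$\|z\|^2=\mathsf V(z)^2+\mathsf H(z)^2.\tag{A.6}$$

Both terms are nonnegative quadratic forms, so $\mathsf V$ and $\mathsf H$ are seminorms.

*Step 3: displacements within the model are visible.* Let $v$ be $v^*$ or $\hat v$. Its norm equals the corresponding $\rho$-distance from $\theta_0$. For small $r$, Lemma 1(i) and (A.3) give $\mathsf V(v)\ge(1-\eta)\|v\|-O(\|v\|^2)$. After reducing $r$, (A.6) yields

$$\mathsf H(v)\le2\sqrt\eta\,\|v\|,\qquad\|v\|\le2\mathsf V(v).\tag{A.7}$$

*Step 4: comparison.* By Lemma 1(i) and (A.5), the criterion (2.2) at $\hat\theta$ equals $\mathsf V(e-\hat v)+O(\Delta^2+\xi)$. The same holds at $\theta^*$ with $v^*$. Thus, for some nonnegative $R=O(\Delta^2+\xi)$,

$$\mathsf V(e-\hat v)\le\mathsf V(e-v^*)+R.$$

It follows that $\mathsf V(\hat v)\le4\Delta+R$, so $\|\hat v\|\le8\Delta+2R$. By (A.7),

$$\mathsf H(e-\hat v)\le\mathsf H(e-v^*)+\mathsf H(v^*)+\mathsf H(\hat v)
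\le\mathsf H(e-v^*)+20\sqrt\eta\,\Delta+R.$$

Combining the last two displays through (A.6) gives

$$\|e-\hat v\|\le\|e-v^*\|+20\sqrt\eta\,\Delta+2R.$$

Take $r$ so small that the $O(\Delta^2)$ part of $2R$ is at most $\delta\Delta/2$. This proves (3.1) when $\xi\le r$. When $\xi>r$, use $\rho(P,Q_{\hat\theta})\le\rho^*(P)+L\operatorname{diam}\Theta$ and enlarge $C$. ∎

We shall verify (A.3) through the following consequence of the Cauchy–Schwarz inequality. If $\chi=c^\top\Psi$ with $c\ne0$, and $X^\theta$ has law $Q_\theta$, then

$$|\mu(\theta')-\mu(\theta)|_{\Gamma(\theta)}
\ge\frac{|Q_{\theta'}\chi-Q_\theta\chi|}{\|D\chi(X^\theta)\|+K^{-1/2}|c|}.\tag{A.8}$$

For a fixed trigonometric feature $\chi$, increasing $K$ only appends zeros to $c$.

**Theorem A.** *Assume (C1) and (C2). For Lebesgue almost every $\theta_0$, every $\delta>0$ and every $K\ge K_0(\theta_0,\delta)$, there are $r>0$ and $C$ such that*

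$$\rho(P,Q_{\hat\theta})\le\rho^*(P)+\delta\rho(P,Q_{\theta_0})+C\xi$$

*for all stationary $P$ with $\rho(P,Q_{\theta_0})\le r$ and all data. The constants do not depend on $P$ or $T$.*

**Proof.** We begin with the metric differentiation argument of Kirchheim (1994) and Ambrosio and Kirchheim (2000). The functions $q_j(\theta)=Q_\theta f_j$ are $L$-Lipschitz. By Rademacher's theorem they are all differentiable outside one null set. Off that set, put

$$N_\theta(u)=\sup_j|u^\top\nabla q_j(\theta)|.$$

Let $\mathcal U$ be a countable dense set of unit vectors. For $u\in\mathcal U$, Lemma 1(iii) gives

$$\rho(\theta,\theta+tu)\le\int_0^tN_{\theta+\tau u}(u)\,d\tau$$

on almost every line parallel to $u$. Apply Lebesgue's differentiation theorem on these lines, and then Fubini's theorem. At almost every interior $\theta_0$, all the $q_j$ are differentiable and

$$\rho(\theta_0,\theta_0+tu)\le tN_{\theta_0}(u)+o(t)\qquad(t\downarrow0,\ u\in\mathcal U).$$

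Fix such a $\theta_0$, a small $\gamma>0$, and a finite $\gamma$-net of the unit sphere contained in $\mathcal U$. For each $u$ in the net, choose $f=f_j$ with $|u^\top\nabla q_j(\theta_0)|\ge N_{\theta_0}(u)-\gamma$. By Lemma 1(ii), choose also a trigonometric $\chi$ with $\|D(\chi-f)(X^{\theta_0})\|\le\gamma$.

Let $\theta=\theta_0+tu'$, where $u'$ is a unit vector within $\gamma$ of $u$, and write $\rho=\rho(\theta,\theta_0)$. For small $t$,

$$|Q_\theta f-Q_{\theta_0}f|\ge t\{N_{\theta_0}(u)-(2+L)\gamma\},\qquad
\rho\le t\{N_{\theta_0}(u)+(1+L)\gamma\}.$$

Since $t\le L\rho$, we get $|Q_\theta f-Q_{\theta_0}f|\ge(1-5L^2\gamma)\rho$.

Apply Lemma 1(i) to $\chi-f$ along an optimal joining. Replacing $f$ by $\chi$ changes the difference of means by at most $\gamma\rho+O(\rho^2)$, which is at most $2\gamma\rho$ for small $t$. Also $\|D\chi(X^{\theta_0})\|\le1+\gamma$. So for large $K$, (A.8) gives

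$$|\mu(\theta)-\mu(\theta_0)|_{\Gamma(\theta_0)}\ge\frac{1-5L^2\gamma-2\gamma}{1+2\gamma}\,\rho .$$

The net is finite, the permitted range of $t$ does not depend on $K$, and $\gamma$ is arbitrary. Thus (A.3) holds for $\Theta_0=\{\theta_0\}$, and Lemma 2 applies. ∎

**Theorem B.** *Assume (C1), (C2), and either (C3) or (C4). For every $\delta>0$ and every $K\ge K_0(\delta)$, there are $r>0$ and $C$ such that*

$$\rho(P,Q_{\hat\theta})\le(1+\delta)\rho^*(P)+C\xi$$

*for all stationary $P$ with $\rho^*(P)\le r$ and all data. The constants do not depend on $P$ or $T$.*

**Proof.** We generate all the series $X^\theta$ from one i.i.d. sequence. Each square integrable function $W$ of that sequence defines a stationary series $W_t$ by shifting.

Let $\mathcal G_\theta$ be the $L^2$ closure of $\{D\psi(X^\theta):\psi\in\mathcal S\}$. Then $W\perp\mathcal G_\theta$ means that

$$E\sum_i\partial_i\psi(X_1^\theta,\ldots,X_m^\theta)W_i=0\qquad(\psi\in\mathcal S).$$

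We first prove two properties.

(a) The map $\theta\mapsto X_0^\theta$ is continuously differentiable into $L^2$.

(b) For each $\theta_0$ and each coordinate of $\theta$, with partial derivative $\dot X^\theta$ of $X_0^\theta$, there are variables $W^\theta\perp\mathcal G_\theta$, continuous in $\theta$ in $L^2$, such that $\dot X^{\theta_0}-W^{\theta_0}\in\mathcal G_{\theta_0}$.

*Step 1: Gaussian models.* Under (C3), let $X^\theta$ be Gaussian white noise passed through the symmetric filter with transfer function $b_\theta$. Property (a) is immediate.

The features $x_1x_{1+k}$ show that $\mathcal G_\theta$ contains the outputs of the filters $b_\theta\cos k\omega$, $k\ge0$. Since $b_\theta>0$ almost everywhere, these functions span a dense subspace of $L^2[0,\pi]$. Hence $\dot X^\theta\in\mathcal G_\theta$, and (b) holds with $W^\theta=0$.

*Step 2: autoregressions.* Under (C4), let $X_0^{\theta,n}$ be the value obtained by starting from zeros at times up to $-n$. It is a continuously differentiable function of $\theta$ and $\varepsilon_{-n+1},\ldots,\varepsilon_0$. The chain rule gives $|\partial X_0^{\theta,n}/\partial\varepsilon_{-j}|\le C\lambda^j$.

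The innovation value $-g_\theta(0)/\sigma_\theta$ keeps the zero state at zero. Comparing with that value gives

$$|X_0^{\theta,n+1}-X_0^{\theta,n}|\le C\lambda^n(1+|\varepsilon_{-n}|).$$

So $X_0^{\theta,n}\to X_0^\theta$ almost surely, uniformly in $\theta$, with a square integrable envelope. The derivative with respect to $\varepsilon_{-j}$ is $\sigma_\theta$ times the top left entry of a product of $j$ companion matrices. It converges to a limit $a_j^\theta$ that is continuous in $\theta$ and bounded by $C\lambda^j$.

The derivative with respect to $\theta$ is a sum of such products multiplied by $\partial_\theta g_\theta+\varepsilon_{-j}\partial_\theta\sigma_\theta$. Its $j$th term is bounded by $\lambda^j$ times a stationary square integrable envelope. It therefore converges uniformly in $\theta$ as well, and dominated convergence proves (a).

For (b), let $W$ be the component of $\dot X^{\theta_0}$ orthogonal to $\mathcal G_{\theta_0}$. We transfer it to the innovations, and from there to other parameter values. Put

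$$U_t=\sigma_{\theta_0}^{-1}\Big\{W_t-\sum_{i=1}^p\partial_ig_{\theta_0}(X^{\theta_0}_{t-1},\ldots,X^{\theta_0}_{t-p})W_{t-i}\Big\},
\qquad W^\theta=\sum_{j\ge0}a_j^\theta U_{-j}.$$

Dominated convergence shows that $W^\theta$ is continuous in $L^2$. Iterating the first equation, and using stability, gives $W^{\theta_0}=W$.

Each $\varepsilon_t$ is a continuously differentiable Lipschitz function of $p+1$ values of $X^{\theta_0}$. A feature in $\mathcal S$ of the innovations is thus a feature in $\mathcal S$ of $X^{\theta_0}$. The chain rule and $W\perp\mathcal G_{\theta_0}$ give

$$E\sum_t\partial_t\chi(\varepsilon)U_t=0\qquad(\chi\in\mathcal S).$$

Apply this to $\chi=\psi(X_1^{\theta,n},\ldots,X_m^{\theta,n})$, where $X_i^{\theta,n}$ is the shift of $X_0^{\theta,n}$, and let $n\to\infty$. The envelopes above justify the passage to the limit, which states that $W^\theta\perp\mathcal G_\theta$. This proves (b).

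*Step 3: verification of (A.3).* Fix $\theta_0$ and $\gamma>0$. Let $V^\theta$ be the vector of the $d$ variables $\dot X^\theta-W^\theta$. For a feature $\psi\in\mathcal S$ with bounded gradient, (a) and (b) give

$$\nabla_\theta Q_\theta\psi=E\{D\psi(X^\theta)V^\theta\}.\tag{A.9}$$

By (b) and Lemma 1(ii), the coordinates of $V^{\theta_0}$ can be approximated by sensitivities of trigonometric features $\chi_1,\ldots,\chi_d$. Write $\chi_h=\sum h_i\chi_i$. By continuity, we can choose these features and a convex relative neighborhood $\mathcal N$ of $\theta_0$ so that, for all $\vartheta\in\mathcal N$ and $h\in\mathbb R^d$,

$$\|h^\top V^\vartheta-h^\top V^{\theta_0}\|\le\gamma|h|,\qquad
\|D\chi_h(X^\vartheta)-h^\top V^{\theta_0}\|\le\gamma|h|.$$

Take distinct $\theta,\theta+h\in\mathcal N$, and put $n=\|h^\top V^{\theta_0}\|$ and $g=\gamma|h|$. Integrate (A.9) along the segment between them. With $\psi=f_j$, Lemma 1(iii) gives $\rho(\theta,\theta+h)\le n+g$. With $\psi=\chi_h$, we get

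$$Q_{\theta+h}\chi_h-Q_\theta\chi_h\ge n^2-2ng-g^2 .$$

The coefficient vector of $\chi_h$ has norm $O(|h|)$. So for large $K$, uniformly in the pair, (A.8) gives

$$|\mu(\theta+h)-\mu(\theta)|_{\Gamma(\theta)}
\ge\frac{n^2-2ng-g^2}{n+2g}\ge n-4g\ge(1-5L\gamma)\rho(\theta,\theta+h).$$

Finitely many such neighborhoods cover $\Theta$. Taking $s$ below a Lebesgue number of the cover proves (A.3) with $\Theta_0=\Theta$. Apply Lemma 2 with $\theta_0$ chosen to attain $\rho^*(P)$. ∎

**Theorem C.** *Under (C1) and (C2), there is an estimator $\tilde\theta$ such that $\rho(P,Q_{\tilde\theta})\to\rho^*(P)$ in probability for every ergodic $P$.*

**Proof.** Let $\bar f_j(y)$ be the time average of $f_j$ over the sample. Let $\tilde\theta$ minimize

$$S_T(\theta)=\max_{j\le J_T}|\bar f_j(y)-Q_\theta f_j|.$$

Fix a countable dense set $\Theta'\subset\Theta$. By the ergodic theorem and diagonal selection, we can let $J_T\to\infty$ so slowly that the largest window is $o(T)$ and

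$$\max_{j\le J_T}|\bar f_j(X^\theta)-Q_\theta f_j|\to0\quad\text{in probability, for each }\theta\in\Theta'.$$

This choice depends only on the model.

For $\theta\in\Theta'$, realize the data in an optimal joining with $X^\theta$. Almost every ergodic component is optimal, so $\|Y-X^\theta\|_T\to\rho(P,Q_\theta)$. By (A.2), $S_T(\theta)\le\rho(P,Q_\theta)+o_p(1)$. Density of $\Theta'$ now gives $S_T(\tilde\theta)\le\rho^*(P)+o_p(1)$.

On the other hand, for each fixed $J$,

$$S_T(\tilde\theta)\ge\max_{j\le J}|Pf_j-Q_{\tilde\theta}f_j|-o_p(1).$$

By Lemma 1(iii) and Dini's theorem, $\max_{j\le J}|Pf_j-Q_\theta f_j|$ increases to $\rho(P,Q_\theta)$ uniformly on $\Theta$. The result follows. ∎

**Theorem D.** *(i) For any model $Q_\theta=G_{b_\theta}$ and any stationary $P$, every minimizer of (4.1) satisfies (4.2).*

*(ii) There is a Gaussian model with two members and two bands, with $\beta=0$, that has the following property. For each $\alpha'<\alpha$, each $T$ and each estimator $\check\theta$, some ergodic Gaussian $P$ has $\rho^*(P)=(2-\sqrt2)^{1/2}$ and*

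$$\Pr\{\rho(P,Q_{\check\theta})>\alpha'\rho^*(P)\}\ge1/2.$$

*Under this $P$, the sample is standard Gaussian white noise and $a\equiv1$, so the averaged periodogram gives $\|\hat a-a\|=O_p(T^{-1/2})$.*

**Proof.** For $a,b\ge0$ we have

$$(a-b)^2\le\ell(a,b)\le\alpha^2(a-b)^2,\qquad
a^2+b^2\le\ell(a,b)+(1+\sqrt2)a^2\le\alpha^2(a^2+b^2).$$

Only the first upper bound is not immediate, and it follows from

$$\alpha^2(a-b)^2-b^2+\sqrt2a^2=(1+\sqrt2)(b-\sqrt2a)^2.$$

Consequently, for $a,u,v\ge0$ and $0\le\gamma\le\pi/2$,

$$|ae^{i\gamma}-u|^2-\alpha^2|ae^{i\gamma}-v|^2\le\ell(a,u)-\ell(a,v).\tag{A.10}$$

Indeed, the left side is affine in $\cos\gamma$, and the two chains of inequalities treat the endpoints.

Put $u=\bar b_{\check\theta}$ and $v=\bar b_\theta$ for an arbitrary $\theta$. Take an optimal joining $(Y,X)$ of $P$ and $G_v$. By gluing, write $X$ as the output of the symmetric filter $v$ applied to standard Gaussian white noise $Z$. The cross-spectrum of $Y$ and $Z$ has a density $H$, and $|H|^2$ is at most the density of the absolutely continuous part of $F$.

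The bandwise average of $|H|$ thus lies between $0$ and $a$. Write it as $a\cos\gamma$, with $\gamma$ a step function. Since $\operatorname{Re}H\le|H|$,

$$\rho(P,G_v)\ge\|ae^{i\gamma}-v\|.$$

Pass $Z$ through the real filter of unit modulus that changes $H$ into $|H|$. The output is again Gaussian white noise, jointly stationary with $Y$. Applying the filter $u$ to it shows that

$$\rho(P,G_u)\le\|ae^{i\gamma}-u\|.$$

Integrate (A.10) with $\hat a$ in place of $a$. The definition of $\check\theta$ gives $\|\hat ae^{i\gamma}-u\|\le\alpha\|\hat ae^{i\gamma}-v\|$. Hence

$$\rho(P,G_u)\le\alpha\rho(P,G_v)+(1+\alpha)\|\hat a-a\|.$$

By (2.1), removing the band averaging costs at most $(1+\alpha)\beta$. This proves (i).

For (ii), let $B_1,B_2$ be the two halves of $[0,\pi]$, and put $b_i=\sqrt2\,1_{B_i}$. Lyapunov's theorem gives $E\subset B_2$ with

$$\int_E\cos k\omega\,d\omega=\eta\int_{B_2}\cos k\omega\,d\omega\qquad(0\le k<T).$$

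Let $P_1$ be Gaussian with spectral density $1_{B_1}+\eta^{-1}1_E$. By (2.1),

$$\rho^2(P_1,G_{b_1})=2-\sqrt2,\qquad\rho^2(P_1,G_{b_2})=2-\sqrt{2\eta}.$$

The second value divided by the first tends to $\alpha^2$ as $\eta\to0$. Define $P_2$ with the bands exchanged. Under both laws the sample is standard white noise. So under at least one of them, the estimator selects the farther model with probability at least $1/2$. ∎

**Theorem E.** *For the AR(1) model of Section 5, let $\Theta$ be a compact rectangle in $(0,\infty)\times(-1,1)$. At each interior point $(s,\phi)$, the local factor is given by (5.1).*

**Proof.** Generate all the $X^\theta$ by symmetric filters from one white noise, as in Theorem B. The transfer function satisfies

$$\partial_\phi\log b_\theta(\omega)=\sum_{k\ge1}\phi^{k-1}(\cos k\omega-\phi^k).$$

Put $Z_k=(X_k+X_{-k})/2-\phi^kX_0$. The derivatives of $X_0^\theta$ therefore span the same space as $X_0$ and $U$, where

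$$U=\sum_{k\ge1}\phi^{k-1}Z_k.\qquad\text{Define also}\quad U_w=\sum_{k=1}^mkw_k\phi^{k-1}Z_k .$$

Each $Z_k$ is orthogonal to $X_0$, and

$$EZ_jZ_k=\frac{s^2}2(\phi^{|j-k|}-\phi^{j+k})
=\frac{s^2}2(1-\phi^2)\sum_{i=1}^{\min(j,k)}\phi^{j-i}\phi^{k-i}.$$

Hence $EU_wU_{w'}=\tfrac12s^2E(A_JA_J')$ for two sets of weights. The variable $U$ corresponds to $w'_k=1/k$ for all $k\ge1$, for which $A_j'$ is constant. So the right side of (5.1) is

$$\kappa_0^2=\frac{\|U\|^2\|U_w\|^2}{(EUU_w)^2}.$$

Let $P$ approach the given model point, and put $\Delta=\rho^*(P)$. Its nearest parameter approaches that point, and $\kappa_0$ is continuous. We may therefore calculate at the nearest parameter. Take an optimal joining $(Y,X)$ there, and put $e=Y_0-X_0$ and $v=X_0^{\theta(P)}-X_0$.

Since $w_1>0$, the catch-all criterion has a unique nondegenerate minimum at each model law. By the implicit function theorem, $\theta(P)$ is locally a smooth function of the moments $EY_0Y_k$, $0\le k\le m$. Thus $v$ is within $O(\Delta^2)$ of the span of $X_0$ and $U$. By Lemma 1(i), the variance equation and the first-order condition read

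$$E\{X_0(e-v)\}=O(\Delta^2),\qquad E\{U_w(e-v)\}=O(\Delta^2).$$

Let $e'$ be the component of $e$ orthogonal to $X_0$ and $U$. Solving these equations gives

$$e-v=e'-\frac{EU_we'}{EU_wU}\,U+O(\Delta^2)\quad\text{in }L^2.$$

Let $U_w^\perp$ be the component of $U_w$ orthogonal to $U$. Since $EU_we'=EU_w^\perp e'$, the squared norm of the leading term is at most

$$\|e'\|^2\Big\{1+\frac{\|U\|^2\|U_w^\perp\|^2}{(EU_wU)^2}\Big\}=\kappa_0^2\|e'\|^2\le\kappa_0^2\Delta^2 .$$

As $\rho(P,Q_{\theta(P)})\le\|e-v\|$, we have $\kappa\le\kappa_0$.

If $\kappa_0=1$ there is nothing more to prove. Otherwise work at the given point, and take $Y_0=X_0+tU_w^\perp$ with $t\downarrow0$. For small $t$ this series is Gaussian with a positive transfer function. By (2.1), $\rho(P,Q_\theta)=\|Y_0-X_0^\theta\|$ for every $\theta$. The same expansion now holds with equality in the Cauchy–Schwarz step, and gives

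$$\rho(P,Q_{\theta(P)})=\kappa_0t\|U_w^\perp\|+O(t^2).$$

In particular $P$ lies outside the model. Since $\rho^*(P)\le t\|U_w^\perp\|$, we conclude that $\kappa\ge\kappa_0$. ∎
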